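\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rlo}{\underline{\brho}}
\newcommand{\rhi}{\overline{\brho}}
\newcommand{\Ulo}{\underline{U}}
\newcommand{\Uhi}{\overline{U}}
\newcommand{\lhi}{\bar{\lambda}}
\newcommand{\gtop}{\gamma_{\mathrm{top}}}
\newcommand{\clo}{c_{\mathrm{lo}}}
\newcommand{\cup@}{}
\newcommand{\chigh}{c_{\mathrm{hi}}}
\newcommand{\Vp}{V_{\mathrm{pure}}}
\newcommand{\Vm}{V_{\mathrm{mix}}}
\newcommand{\Vs}{V_{\mathrm{sym}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
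\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Fair Data Acquisition from Heterogeneous Users:\\ Three Regimes and the Exact Price of Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that wants to pay fairly for private data can give each user a common fraction of their Shapley value. Kang, Pedarsani and Ramchandran showed that the best fraction falls into one of three regimes as privacy sensitivity varies. Their theorem requires identical users, two privacy levels, diminishing returns and a symmetric equilibrium. We remove all four requirements. For users with exchangeable data, two levels and arbitrary sensitivities, we find the optimal pure equilibrium and both thresholds in closed form. The symmetric solution turns out to be worse by an unbounded factor in the original two-user example. We then determine what fairness costs the platform. Under diminishing returns, if the users form groups of $N_j$ statistically exchangeable members with $L_j$ sharing options, the worst-case ratio of unconstrained profit to fair profit is exactly $\sum_j L_jH_{N_j}$, where $H_n$ is the $n$th harmonic number. If the unconstrained profit margin is $m$, the ratio is also at most $\ln(1/m)+\ln\ln(1/m)+O(1)$ as $m\to0$, for any number of users and levels. This is tight up to the additive constant.
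\end{abstract}

\section{Introduction}

Learning systems draw their data from people and institutions that have little in common. Take a platform that trains a diagnostic model and lets each hospital choose to
\begin{enumerate}[label=\roman*),topsep=2pt,itemsep=0pt]
\item keep its records to itself,
\item release statistics with added noise, or
\item hand over its records.
\end{enumerate}
A research hospital and a rural clinic hold different data and run different risks by sharing it. If the platform commits to paying both in proportion to what they contribute, how much should it pay in total? Whose data will it obtain? How much profit does the commitment cost?

\citet{kang} give a framework for these questions. Their axioms lead to paying each user a fraction $\alpha$ of a Shapley value that depends on the chosen privacy levels. Their Theorem~3 describes the optimal $\alpha$: the platform buys full sharing when privacy sensitivity is low, pays nothing when it is high, and buys partial sharing in between. The proof reduces the equilibrium to a single probability, which is possible because the users are identical and play the same strategy on two levels. They leave large and diverse populations as an open direction.

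This paper proves the theorem for diverse populations and adds sharp bounds on the optimal profit. The general results avoid solving for the equilibria. The three regimes follow from an estimate that every equilibrium satisfies, and the profit bounds follow from tracking the maximum of a potential as $\alpha$ varies.

\subsection{Related Work}

\paragraph{Fairness} The value of \citet{shapley} was applied to data by \citet{ghorbani} and \citet{jia}, and to data with privacy levels by \citet{kang}, which is the work closest to ours. \citet{anag} study a principal with a fixed budget, and show that the Shapley rule in that model can fail to have a pure equilibrium.

\paragraph{Optimal Data Acquisition} \citet{fallah} design mechanisms in which users report their sensitivities. \citet{bassily} let users choose privacy levels in a coalition whose reward is a shared estimate. \citet{liu} find activation, jump and saturation thresholds in a federated learning game with a bilinear reward and quadratic costs. None of these imposes Shapley payments.

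\paragraph{Linear Contracts} With one user, our problem is the choice of a linear contract, and \citet{drt} show that the tight ratio to welfare is the number of actions. \citet{gsw} prove a $\Theta(n\log T)$ ratio for one agent with $n$ actions and $T$ types, and \citet{cmg} study general type distributions. Our problem is of this kind when the utility is additive. We borrow the envelope argument and the equal-revenue constructions from this literature. The new difficulty is that one user's participation reduces the payments of the others. Comparisons with welfare at inflated costs appear in \citet{cacc}, and the benefit of mixed play in \citet{bfn}. \citet{ding} and \citet{feldman} bound the cost of equal pay in teams with hidden actions.

\paragraph{Potential Games} The potential we use is due to \citet{hart}, written with the multilinear extension of \citet{owen}. It is known that Shapley payoffs produce potential games \citep{monderer,ui}. Selecting an equilibrium by optimizing a potential is the method of \citet{ansh}.

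\subsection{Main Contributions}
\begin{itemize}[itemsep=2pt]
\item Theorem~\ref{thm:regimes} establishes the three regimes for users with different data, sensitivities and menus of privacy levels. It covers pure and mixed equilibria and does not assume diminishing returns.
\item Theorem~\ref{thm:exact} gives the optimal pure equilibrium in the two-level model when the sensitivities differ. It also bounds the gain from mixed play and identifies the loss from symmetric play.
\item Theorem~\ref{thm:price} gives the exact worst-case price of fairness under diminishing returns, a second bound that does not depend on the population, and an explicit upper threshold.
\item Proposition~\ref{prop:complexity} gives a polynomial-time algorithm for a bounded number of groups and levels, and shows that the general problem is hard to approximate.
\end{itemize}

\paragraph{Notation} Vectors are bold and ordered coordinatewise, and $\brho\vee\bsig$ is their coordinatewise maximum. The vector $\brho_S$ agrees with $\brho$ on $S\subseteq[N]$ and is zero elsewhere. We write $\mathbf e_i$ for a unit vector, $[x]_+=\max\{x,0\}$, $H_n=\sum_{k\le n}1/k$, and $f(\cP)=\E_{\brho\sim\cP}f(\brho)$. Appendix~\ref{app:notation} lists the main symbols.

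\section{Problem Setting}

\subsection{Privacy Levels and Utility Functions}
User $i\in[N]$ picks a level $\rho_i$ from a \emph{menu} $\cE_i\subset\mathbb R_{\ge0}$. A menu is either a finite set with at least two elements or a compact interval of positive length. Larger levels are less private, and level $0$ means that no data is used. Put $\cE=\prod_i\cE_i$ and $\cE^0=\prod_i(\cE_i\cup\{0\})$, and let $\rlo$ and $\rhi$ be the least and greatest elements of $\cE$. We say that users \emph{can opt out} if $\rlo=\mathbf 0$.

The data yields utility $U:\cE^0\to\mathbb R_{\ge0}$, with $U(\mathbf 0)=0$. Write $\Ulo=U(\rlo)$ and $\Uhi=U(\rhi)$. User $i$ bears the privacy cost $c\,s_i(\rho_i)$, where $s_i$ is strictly increasing and $s_i(\underline\rho_i)=0$. The functions $s_i$ describe how the users differ, and $c>0$ sets the overall sensitivity.

\subsection{The Data Acquisition Problem}
As in Theorem~3 of \citet{kang}, the platform picks $\alpha\in[0,1]$ and pays user $i$ the amount $\alpha\phi_i(\brho)$, where
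\begin{equation}\label{eq:shapley}
\phi_i(\brho)=\frac1N\sum_{S\subseteq[N]\setminus\{i\}}\binom{N-1}{|S|}^{-1}\bigl(U(\brho_{S\cup\{i\}})-U(\brho_S)\bigr).
\end{equation}
These values sum to $U(\brho)$. The users play the game with payoffs $\alpha\phi_i-c\,s_i$, whose set of Nash equilibria is $\mathrm{NE}(\alpha)$. The platform's optimal profit is
\begin{equation}\label{eq:problem}
V_{\cK}(c)=\max\bigl\{(1-\alpha)U(\cP):\ \alpha\in[0,1],\ \cP\in\cK\cap\mathrm{NE}(\alpha)\bigr\}.
\end{equation}
Here $\cK$ consists of the pure profiles, of all mixed profiles, or, when the users are identical, of the symmetric mixed profiles. We call the resulting values $\Vp$, $\Vm$ and $\Vs$.

Without fairness, a platform that must leave each user a nonnegative payoff does best by reimbursing the costs of one target profile. It earns
\begin{equation}
W(c)=\max_{\brho\in\cE}\ \Bigl\{U(\brho)-c\sum_i s_i(\rho_i)\Bigr\}.
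\end{equation}

\subsection{Model Limitations}
\paragraph{Inherited assumptions} We keep transferable utility, a constant $\alpha$, and the platform's choice of equilibrium. Sensitivities are known, except in the extension that follows Theorem~\ref{thm:regimes}.

\paragraph{Strict monotonicity} Our theorems require that less privacy strictly helps the platform. This fails in the secure aggregation example of \citet{kang}, where a user who aggregates alone hides nothing. The algorithm of Proposition~\ref{prop:complexity} does not need monotonicity.

\section{Fairness Constraints: Three Regimes for Heterogeneous Users}

Our only assumption in this section is monotonicity, together with smoothness when the levels are continuous.

\begin{assumption}\label{as:mono}
For each $S$, the map $\brho\mapsto U(\brho_S)$ is nondecreasing on $\cE$. For $S=[N]$ it is strictly increasing in each coordinate. These maps and the $s_i$ are $C^2$ in the coordinates whose menus are intervals, and in each such coordinate $\partial_iU>0$ and $s_i'>0$ on $\cE$.
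\end{assumption}

The equilibria depend on $\alpha$ and $c$ only through $\lambda=\alpha/c$. Let $\cF$ be the set of pairs $(\lambda,\cP)$ such that $\lambda\ge0$ and $\cP\in\cK$ is an equilibrium for the payoffs $\lambda\phi_i-s_i$. This set does not depend on $c$. Define
\begin{equation}
\gtop=\min_i\ \inf_{y\in\cE_i,\ y<\overline\rho_i}\frac{\phi_i(\rhi)-\phi_i(y,\rhi_{-i})}{s_i(\overline\rho_i)-s_i(y)},\qquad \lhi=\frac1{\gtop}.
\end{equation}
Full sharing is an equilibrium exactly when $\lambda\ge\lhi$. The two thresholds are
\begin{equation}\label{eq:thresholds}
\clo=\inf_{\substack{(\lambda,\cP)\in\cF\\ \lambda<\lhi}}\frac{\Uhi-U(\cP)}{\lhi\,\Uhi-\lambda U(\cP)},\qquad
\chigh=\sup_{\substack{(\lambda,\cP)\in\cF\\ \cP\ne\rlo}}\frac{U(\cP)-\Ulo}{\lambda U(\cP)}.
\end{equation}

\begin{theorem}\label{thm:regimes}
Under Assumption~\ref{as:mono}, for each choice of $\cK$, the maximum in \eqref{eq:problem} is attained and
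\[
0<\clo\le\gtop\,(1-\Ulo/\Uhi)\le\chigh<\infty .
\]
The optimal solutions $(\alpha^*,\cP^*)$ fall into three regimes.
\begin{enumerate}[itemsep=1pt]
\item If $c>\chigh$, then $\alpha^*=0$ is optimal, and every optimum has $\cP^*=\rlo$.
\item If $\clo<c<\chigh$, then every optimum has $0<\alpha^*<c/\gtop$ and $\Ulo<U(\cP^*)<\Uhi$.
\item If $c<\clo$, then the unique optimum is $\alpha^*=c/\gtop$, $\cP^*=\rhi$.
\end{enumerate}
Moreover, $V_{\cK}$ is convex and nonincreasing. For any selection of optima, $U(\cP^*)$ and $\alpha^*/c$ are nonincreasing in $c$ on $(0,\chigh)$.
\end{theorem}

The proof is in Appendix~\ref{app:regimes}. The delicate point is that $\clo>0$. If some equilibria offered savings that were arbitrarily large relative to the utility given up, full sharing would never be optimal. We show that the saving is at most a constant times the loss, uniformly over all equilibria.

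The derivative conditions cannot be dropped. For one user with menu $[0,1]$, the choice $U=\rho$, $s=\rho^2$ has no first regime, and the choice $U=2\rho-\rho^2$, $s=\rho$ has no third regime.

\paragraph{Private and data-correlated sensitivities} Suppose the menus are finite and each user privately observes one of finitely many types, drawn from an arbitrary joint prior. Let $s_i$ depend on the type of user $i$ and let $U$ depend on all types, with Assumption~\ref{as:mono} holding for each type profile. Then Theorem~\ref{thm:regimes} holds for pure and for mixed Bayes--Nash equilibria, with each type counted as a separate player. This is also proved in Appendix~\ref{app:regimes}.

\paragraph{Comparison to other works} Theorem~3 of \citet{kang} concerns $\Vs$ for identical users with two levels, unit costs $s_i$ and diminishing returns. There $\gtop$ equals their $\gamma_{min}$. Their upper boundary $\gamma_{max}$ is the largest expected gain in $\phi_i$ from choosing the less private level. Any equilibrium other than $\rlo$ has $\lambda\ge1/\gamma_{max}$, so \eqref{eq:thresholds} gives $\chigh\le\gamma_{max}(1-\Ulo/\Uhi)$. Hence, if the more private level has positive utility, the platform stops paying strictly before $\gamma_{max}$.

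\section{Different Privacy Sensitivities: Exact Solutions}

We now return to two levels $\rho_1'<\rho_2'$ and a utility that is invariant under permutations of the users. A user \emph{shares} by choosing $\rho_2'$. Abbreviate $s_i=s_i(\rho_2')$, order the users so that $s_1\le\dots\le s_N$, and put $s_0=0$. Let $f_k$ be the utility when $k$ users share. Let $\gamma_k$ be the increase in a user's value \eqref{eq:shapley} from sharing when $k-1$ others do. Set $\lambda_0=0$ and $\lambda_k=s_k/\gamma_k$.

\begin{theorem}\label{thm:exact}
In this model, Assumption~\ref{as:mono} implies the following.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\Vp(c)=\max_{0\le k\le N}(1-c\lambda_k)f_k$. For the smallest maximizer $k$, it is optimal to set $\alpha^*=c\lambda_k$ and have users $1,\dots,k$ share. The thresholds for pure equilibria are
\[
\clo=\min_{k:\,\lambda_k<\lambda_N}\frac{f_N-f_k}{\lambda_Nf_N-\lambda_kf_k},\qquad
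\chigh=\max_{k\ge1}\frac{f_k-f_0}{\lambda_kf_k}.
\]
\item If $\rho_1'=0$, then $\Vp(c)=\max_k\,(f_k-c\,ks_k)$. If in addition $f$ is concave, then
\[
\Vm(c)\le\max_{k\ge1}\ [1-c\lambda_k]_+\,f_{\min\{k+2,N\}} .
\]
\item If $\rho_1'=0$ and $s_1=\dots=s_N=1$, then $\Vp=\Vm=W$. If in addition $N\ge2$ and $f$ is strictly concave, then for all three choices of $\cK$,
\[
\clo=f_N-f_{N-1},\qquad \chigh=f_1 .
\]
Strictly between these thresholds $\Vs<\Vp$. There the best symmetric sharing probability $q$ is the unique solution of $\E[f_{B+1}-f_B]=c$, where $B\sim\mathrm{Bin}(N-1,q)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (a) reduces the design problem to comparing $N+1$ numbers. Part (b) says that mixed play is worth at most two extra users. Part (c) makes the implicit threshold $c_{th}$ of \citet{kang} explicit when users can opt out: it is the marginal utility of the last user.

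\subsection{Mechanism Design: Mean Estimation Revisited}
The two-user example of \citet{kang} has $(f_0,f_1,f_2)=(0,\frac23,1)$. For $\frac13<c<\frac23$, part (c) gives $q=2-3c$, which corresponds to their solution $\alpha=6c/(3c+2)$. The optimum over all equilibria instead takes $\alpha^*=3c/2$ and buys from one user. The profits are
\[
\Vs(c)=\frac{(2-3c)^2}{3},\qquad \Vp(c)=\Vm(c)=\frac{2-3c}{3},
\]
and their ratio is unbounded as $c\uparrow\frac23$.

With different costs $c_1\le c_2$, we get $\Vp=\max\{0,\frac23-c_1,1-2c_2\}$. Mixing can now help. Take $c_1=0.3$, $c_2=0.32$ and $\alpha=0.6$. If user 1 shares with probability $0.8$ and user 2 always shares, both are indifferent. The profit is $28/75$, which exceeds $\Vp=11/30$.

\section{The Price of Fairness}

Fairness costs nothing in Theorem~\ref{thm:exact}(c). We now ask what it costs in the general model. Some assumption is needed. Suppose two users who can opt out yield utility $0.1$ alone and $1$ together, at costs $0.6$ and $0.2$. The first is never paid more than $0.5$ and stays out, so the second stays out too. Thus $\Vm=0$ while $W=0.2$.

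\begin{assumption}\label{as:dr}
The utility has diminishing returns on $\cE^0$: for every $i$ and all $x\ge y$ in $\cE_i\cup\{0\}$, the increment $U(x,\brho_{-i})-U(y,\brho_{-i})$ is nonnegative and nonincreasing in $\brho_{-i}$.
\end{assumption}

A \emph{group} is a set of users with a common menu such that permuting their levels does not change $U$. Their sensitivities may be entirely different. A single user always forms a group.

\begin{theorem}\label{thm:price}
Under Assumptions~\ref{as:mono} and~\ref{as:dr}, we have $\Vp\le\Vm\le W$, and the following hold for all $c>0$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Suppose the users are partitioned into groups, where group $j$ has $N_j$ members and a finite menu with $L_j$ nonzero levels. Then
\begin{equation}\label{eq:price}
W(c)\le\Bigl(\sum_jL_jH_{N_j}\Bigr)\Vp(c).
\end{equation}
For every choice of the $N_j$ and $L_j$ the factor is best possible, even with $\Vm$ in place of $\Vp$.
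\item For arbitrary menus and every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:inflate}
W\bigl((1+\varepsilon)c\bigr)\le\bigl(2+\ln(1/\varepsilon)\bigr)\Vp(c).
\end{equation}
Suppose $W(c)>0$ is attained at $\bsig$, and let $m=W(c)/U(\bsig)$ be the profit margin. Then $\Vp(c)>0$, and $R=W(c)/\Vp(c)$ satisfies
\begin{equation}\label{eq:margin}
R-\ln R\le\ln(1/m)+3 .
\end{equation}
There are instances with arbitrarily small $m$ for which $\Vm(c)=\Vp(c)$ and $R-\ln R>\ln(1/m)$.
\item If users can opt out, then for pure and for mixed equilibria
\[
\chigh=\max_i\ \sup_{x\in\cE_i\setminus\{0\}}\frac{U(x\mathbf e_i)}{s_i(x)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:price}. When the choice is to share or to opt out, the price of fairness is $1$ for identical users, exactly $H_N$ if only their sensitivities differ, and exactly $N$ if their data differ too. Part (b) shows that large losses require thin margins, since \eqref{eq:margin} gives $R\le\ln(1/m)+\ln\ln(1/m)+O(1)$ as $m\to0$. It also shows that a task which is profitable without fairness stays profitable with it.

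The tight instances have additive utilities. Therefore no other division rule can improve \eqref{eq:price} if it pays a common fraction of each user's own value whenever $U$ is additive.

\paragraph{Example: Differentially Private Estimation} Let user $i$ hold $n_i$ independent samples in $[0,1]$ with variance $v>0$, and release their average with Laplace noise of scale $1/(n_i\epsilon_i)$. The release has precision $\pi_i(\epsilon_i)=\bigl(v/n_i+2/(n_i\epsilon_i)^2\bigr)^{-1}$, with $\pi_i(0)=0$. The utility $U=\ln(1+\sum_i\pi_i(\epsilon_i))$ is an increasing concave function of a sum of increasing functions. It satisfies our assumptions on $U$ for finite menus and for intervals bounded away from zero. If all users have the same sample size and the same $L$ nonzero levels, a fair platform earns at least $W/(LH_N)$, whatever their sensitivities.

\paragraph{Computational Complexity} The group structure also controls the cost of solving \eqref{eq:problem}.

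\begin{proposition}\label{prop:complexity}
If $\sum_jL_j$ is bounded by a constant, an optimal pure solution of \eqref{eq:problem} can be found with polynomially many arithmetic operations and evaluations of $U$. In general, for every $\eta>0$, it is NP-hard to approximate $\Vp(c)$ or $\Vm(c)$ within $N^{1-\eta}$. This holds even with two levels, identical sensitivities, and Assumptions~\ref{as:mono} and~\ref{as:dr}.
\end{proposition}

The proof is in Appendix~\ref{app:complexity}. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula extends Theorem~\ref{thm:exact}(a) to arbitrary data.

\paragraph{Broader Impact Statement} Theorem~\ref{thm:price} bounds the profit that a platform would lose under a requirement to pay fairly, which may be useful to regulators. Fair shares need not be generous ones: at the optimum in Theorem~\ref{thm:exact}(c), users receive exactly their privacy costs.

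\section{Conclusion}
The three regimes of fair data acquisition follow from monotonicity and persist when users differ in data, sensitivity and options. Under diminishing returns, the worst-case profit lost to fairness is determined exactly by the groups and their menus. We have not found the exact optimum over mixed equilibria when sensitivities differ, or the best additive constant in \eqref{eq:margin}. It also remains open how the profit bounds change when sensitivities are private.

\appendix
\section{Notation Table}\label{app:notation}
\begin{center}
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Used in\\
\midrule
$\rlo,\ \rhi$; $\Ulo,\ \Uhi$ & most and least private profiles; their utilities & all sections\\
$c\,s_i$ & privacy cost of user $i$ & all sections\\
$V,\ W$ & optimal profit with and without fairness & all sections\\
$\lambda,\ \lhi$ & $\alpha/c$; its least value that supports $\rhi$ & Section 3\\
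$f_k,\ \gamma_k$ & utility and gain from sharing, with $k$ sharers & Section 4\\
$N_j,\ L_j$ & size and number of nonzero levels of group $j$ & Section 5\\
\bottomrule
\end{tabular}
\end{center}

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:regimes}}\label{app:regimes}

For levels $x>y$ in $\cE_i$, define the gain per unit cost
\[
r_i(x,y,\brho_{-i})=\frac{\phi_i(x,\brho_{-i})-\phi_i(y,\brho_{-i})}{s_i(x)-s_i(y)} .
\]
If $\cE_i$ is an interval, this equals
\[
\int_0^1\partial_i\phi_i\bigl(y+u(x-y),\brho_{-i}\bigr)\,du\ \Big/\int_0^1s_i'\bigl(y+u(x-y)\bigr)\,du ,
\]
and we use this expression to include $x=y$ in the domain. The domain of $r_i$ is then a finite union of disjoint compact convex sets, and $r_i$ is $C^1$ on each. Hence there is an $M$ such that every $r_i$ is at most $M$ and is $M$-Lipschitz in the $\ell_1$ norm.

Each term of \eqref{eq:shapley} is nondecreasing in $\rho_i$. Keeping only $S=[N]\setminus\{i\}$ gives
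\[
\phi_i(x,\brho_{-i})-\phi_i(y,\brho_{-i})\ge\tfrac1N\bigl(U(x,\brho_{-i})-U(y,\brho_{-i})\bigr).
\]
So $r_i>0$, including at $x=y$, where we use $\partial_iU>0$. By compactness, $\gtop>0$.

\begin{lemma}\label{lem:error}
There is a $\beta<\infty$ such that $\lhi-\lambda\le\beta\,(\Uhi-U(\cP))$ for every $(\lambda,\cP)\in\cF$.
\end{lemma}
\begin{proof}
Let $\delta=\E_{\cP}\|\rhi-\brho\|_1$. By Assumption~\ref{as:mono}, there is a $\kappa>0$ such that for all $\brho\in\cE$,
\[
\Uhi-U(\brho)\ge\max_i\bigl(\Uhi-U(\rho_i,\rhi_{-i})\bigr)\ge\kappa\|\rhi-\brho\|_1 .
\]
It therefore suffices to bound $\lhi-\lambda$ by a constant times $\delta$.

Fix $i$ and $y^*$ with $r_i(\overline\rho_i,y^*,\rhi_{-i})=\gtop$. Let $\delta_0$ be the gap between the two largest levels if $\cE_i$ is finite, and the length of $\cE_i$ otherwise. If $\delta\ge\delta_0$, then $\lhi-\lambda\le\lhi\delta/\delta_0$.

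Suppose $\delta<\delta_0$, and let $x$ be the largest point in the support of user $i$'s strategy. Payoffs are continuous, so $x$ is a best response. Also $x\ge\overline\rho_i-\delta$. Thus $x=\overline\rho_i>y^*$ for a finite menu, and $x>\underline\rho_i$ for an interval. Put $y=\min\{x,y^*\}$, so that $|y-y^*|\le\delta$. Since $x$ is at least as good as every lower level,
\[
\lambda\,\E\,r_i(x,y,\brho_{-i})\ge1 .
\]
When $y=x$, which occurs only for an interval, this follows by letting the lower level tend to $x$. The Lipschitz bound gives $\E\,r_i(x,y,\brho_{-i})\le\gtop+3M\delta$. Hence $\lambda\ge1/(\gtop+3M\delta)\ge\lhi-3M\lhi^2\delta$.
\end{proof}

\paragraph{Existence and convexity} Each $\cK$ is compact in the weak topology. The equilibrium inequalities are closed conditions on $(\alpha,\cP)$, and $(0,\rlo)$ satisfies them. So the maximum in \eqref{eq:problem} is attained and is at least $\Ulo\ge0$. Pairs with $c\lambda>1$ have nonpositive profit, so we may include them:
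\begin{equation}\label{eq:lines}
V_{\cK}(c)=\sup_{(\lambda,\cP)\in\cF}(1-c\lambda)U(\cP).
\end{equation}
This supremum of nonincreasing affine functions is convex and nonincreasing.

\paragraph{Bounds on the thresholds} For $(\lambda,\cP)\in\cF$ with $\lambda<\lhi$, Lemma~\ref{lem:error} gives
\[
0<\lhi\,\Uhi-\lambda U(\cP)=\lhi\,(\Uhi-U(\cP))+(\lhi-\lambda)U(\cP)\le(\lhi+\beta\Uhi)(\Uhi-U(\cP)).
\]
So $\clo\ge1/(\lhi+\beta\Uhi)>0$. If $\lambda<1/M$, the lowest level is strictly dominant for every user. Thus $\cP\ne\rlo$ forces $\lambda\ge1/M$, and $\chigh\le M$. Substituting $(0,\rlo)$ in the infimum and $(\lhi,\rhi)$ in the supremum of \eqref{eq:thresholds} gives the two middle inequalities.

\paragraph{The regimes} By \eqref{eq:thresholds} and \eqref{eq:lines},
\begin{equation}\label{eq:char}
V_{\cK}(c)>\Ulo\iff c<\chigh,\qquad V_{\cK}(c)>(1-c\lhi)\Uhi\iff c>\clo .
\end{equation}

If $c>\chigh$, every pair with $\cP\ne\rlo$ earns less than $\Ulo$, which is the profit at $\alpha=0$. This is the first regime.

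If $\clo<c<\chigh$, an optimum $(\lambda,\cP)$ earns more than $\Ulo$. So $U(\cP)>\Ulo$, $\lambda>0$ and $c\lambda<1$. It also earns more than $(1-c\lhi)\Uhi$, so $\lambda<\lhi$. Then $\cP\ne\rhi$, and $U(\cP)<\Uhi$. This is the second regime.

If $c<\clo$, then $c\lhi<1$, so $(\lhi,\rhi)$ is admissible and has positive profit. Pairs with $\lambda<\lhi$ earn strictly less by \eqref{eq:thresholds}. Any other pair with $\lambda\ge\lhi$ has a larger $\lambda$ or a smaller utility, and also earns strictly less. This is the third regime.

\paragraph{Monotonicity} Let $c'<c''<\chigh$ have optima with ratios $\lambda',\lambda''$ and utilities $U',U''$. The affine function $d(c)=(1-c\lambda')U'-(1-c\lambda'')U''$ satisfies $d(c')\ge0\ge d(c'')$, so it is nonincreasing. Then $d(0)\ge0$ gives $U'\ge U''$. By \eqref{eq:char}, we have $U''>0$ and $0<\lambda''<1/c''$. So $d(1/\lambda'')\le0$, which gives $\lambda'\ge\lambda''$. \qed

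\paragraph{Private types} For finite menus, the proof used only two facts: $U$ is nonnegative and strictly increasing, and $\phi_i$ and $s_i$ are strictly increasing in player $i$'s own level. Introduce one player for each pair of a user $i$ and a type of positive probability. Give that player the cost function of the type, and the expectation of $\phi_i$ conditional on the type. Replace $U$ by its expectation under the prior. Both facts still hold. The equilibria of this game are the Bayes--Nash equilibria, and the platform keeps a fraction $1-\alpha$ of the expected utility. So the same proof applies. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\paragraph{Part (a)} A pure equilibrium with $k\ge1$ sharers includes a sharer with $s_i\ge s_k$. That user's incentive constraint gives $\alpha\ge c\lambda_k$, so the profit is at most $(1-c\lambda_k)f_k$. With no sharers it is at most $f_0$.

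Conversely, let $k$ be the smallest maximizer. If $k=0$, take $\alpha=0$. Otherwise the maximum is positive, so $\alpha=c\lambda_k<1$. Let users $1,\dots,k$ share. None of them gains by switching, since $\alpha\gamma_k=cs_k\ge cs_i$. If a user $i>k$ gained by switching, we would have $\lambda_k\gamma_{k+1}>s_i\ge s_{k+1}$, so $\lambda_{k+1}<\lambda_k$. As $f_{k+1}>f_k$, this would contradict the maximality of $(1-c\lambda_k)f_k$. So the profile is an equilibrium.

The thresholds follow from \eqref{eq:char} and $\lhi=\lambda_N$. Indices with $\lambda_k\ge\lambda_N$ can be omitted from $\clo$. Indeed, the index $k=0$ already forces $c\lambda_N\le1$, and in that range such indices cannot beat $N$.

\paragraph{Part (b)} If $\rho_1'=0$, non-sharers have value zero and the sharers split $f_k$ equally. So $\gamma_k=f_k/k$ and $\lambda_kf_k=ks_k$, which gives the first formula.

Now let $f$ be concave. Extend it to $[0,\infty)$ by linear interpolation, keeping it constant after $N$. Then $f(y)=\min_\ell(a_\ell+b_\ell y)$ with all $a_\ell,b_\ell\ge0$. Hence
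\[
h(z)=zf(1/z)=\min_\ell(a_\ell z+b_\ell)
\]
is concave and nondecreasing, and $\gamma_k=h(1/k)$.

Take an equilibrium with ratio $\lambda$ and sharing probabilities $q_i$, not all zero. Let $K$ be the number of sharers and $K_{-i}$ the number other than $i$. If $q_i>0$, the incentive constraint and Jensen's inequality give
\begin{equation}\label{eq:mixedIC}
s_i\le\lambda\,\E\,h\Bigl(\frac1{1+K_{-i}}\Bigr)\le\lambda\,h\Bigl(\E\frac1{1+K_{-i}}\Bigr).
\end{equation}
In particular $\lambda\ge\lambda_1$. Let $k$ be the largest index with $\lambda_k\le\lambda$, and suppose $\E K>k+2$. Then some $i>k$ has $q_i>0$, and $\mu=\E K_{-i}>k+1$. We have
\[
\E\frac1{1+K_{-i}}=\int_0^1\prod_{j\ne i}(1-q_ju)\,du\le\int_0^\infty e^{-\mu u}\,du<\frac1{k+1}.
\]
Now \eqref{eq:mixedIC} gives $s_{k+1}\le\lambda\gamma_{k+1}$, contrary to the choice of $k$. So $\E K\le k+2$, and by concavity $\E f_K\le f_{\min\{k+2,N\}}$. Since $\alpha\ge c\lambda_k$, the bound follows.

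\paragraph{Part (c)} By part (b), $\Vp=\max_k(f_k-ck)=W$. Each user can secure payoff zero, so in any equilibrium the profit is at most the expected utility minus the expected cost. Hence $\Vm=W$ too.

Let $F(q)=\E f_K$ for $K\sim\mathrm{Bin}(N,q)$. By the same argument, a symmetric equilibrium with sharing probability $q$ earns at most $F(q)-cNq$. For $q>0$, symmetry shows that a user's expected value conditional on sharing is $F(q)/(Nq)$. So $\lambda=Nq/F(q)$ makes every user indifferent and attains the bound. By \eqref{eq:lines},
\[
\Vs(c)=\max_{q\in[0,1]}\bigl(F(q)-cNq\bigr).
\]
The function $F'(q)/N=\E[f_{B+1}-f_B]$ decreases strictly from $f_1$ to $f_N-f_{N-1}$. This gives the thresholds for $\Vs$ and the equation for $q$. The increments $f_k-f_{k-1}$ decrease between the same two values, which gives the thresholds for $\Vp=\Vm$.

Between the thresholds $0<q<1$, so $K$ takes at least three values with positive probability. The strictly concave sequence $f_k-ck$ has at most two maximizers. Therefore $\Vs<\Vp$. \qed

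\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

Fix $c$, and write $V=\Vp(c)$ and $C(\brho)=c\sum_is_i(\rho_i)$. By Assumption~\ref{as:dr}, $\phi_i\ge0$, so the lowest level gives each user a nonnegative payoff. Summing over users, every $\cP\in\mathrm{NE}(\alpha)$ satisfies
\begin{equation}\label{eq:IR}
C(\cP)\le\alpha U(\cP).
\end{equation}
This proves $\Vp\le\Vm\le W$.

Let $A_u\subseteq[N]$ contain each user independently with probability $u$. The Hart--Mas-Colell potential is
\[
Q(\brho)=\int_0^1\E\,U(\brho_{A_u})\,\frac{du}{u},\qquad\brho\in\cE^0 .
\]
The integral is finite because $U(\mathbf 0)=0$.

\begin{lemma}\label{lem:potential}
For any $U$, we have $\phi_i(\brho)=Q(\brho)-Q(0,\brho_{-i})$. Consequently, every maximizer of $\alpha Q-C$ over $\cE$ lies in $\mathrm{NE}(\alpha)$. Under Assumption~\ref{as:dr}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $Q-U$ is nondecreasing on $\cE^0$, and in particular $Q\ge U$;
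\item $Q(\brho_{S\cup T})\le Q(\brho_S)+Q(\brho_T)$ for disjoint $S$ and $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditioning on the event $i\in A_u$ gives
\begin{equation}\label{eq:increment}
Q(x,\brho_{-i})-Q(y,\brho_{-i})=\int_0^1\E\bigl[U(x,(\brho_{A_u})_{-i})-U(y,(\brho_{A_u})_{-i})\bigr]\,du .
\end{equation}
Take $x=\rho_i$ and $y=0$. Since $\int_0^1u^k(1-u)^{N-1-k}du=\frac1N\binom{N-1}{k}^{-1}$, the right side is \eqref{eq:shapley}. A unilateral deviation therefore changes the deviator's payoff and $\alpha Q-C$ by the same amount.

For $x\ge y$, Assumption~\ref{as:dr} bounds the integrand in \eqref{eq:increment} below by $U(x,\brho_{-i})-U(y,\brho_{-i})$. Together with $Q(\mathbf 0)=U(\mathbf 0)=0$, this proves (i). Adding the users of $T$ one at a time shows that $U(\brho_{S\cup T})-U(\brho_S)\le U(\brho_T)$. Apply this to $S\cap A_u$ and $T\cap A_u$ and integrate to get (ii).
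\end{proof}

We also use the following envelope fact. For continuous $a,b$ on a compact set, the function $t\mapsto\max_{\brho}\{t\,a(\brho)+b(\brho)\}$ is convex and Lipschitz. The value of $a$ at any maximizer is a subgradient, so it equals the derivative for almost every $t$.

\paragraph{Part (a), upper bound} Let $\Psi(\alpha)=\max_{\cE}(\alpha Q-C)$, with maximizer $\brho^\alpha$. Then $\Psi(0)=0$, and $\Psi(1)\ge W(c)$ because $Q\ge U$. So
\begin{equation}\label{eq:envelope}
W(c)\le\int_0^1Q(\brho^\alpha)\,d\alpha .
\end{equation}

Let $f_{jx}(k)$ be the utility when $k$ members of group $j$ are at the nonzero level $x$ and all other users are at $0$. Each of those $k$ users has value $f_{jx}(k)/k$. Removing users one at a time and applying Lemma~\ref{lem:potential}, such a profile with $n$ users has potential $\sum_{k\le n}f_{jx}(k)/k$.

Let $n_{jx}$ be the number of members of group $j$ at level $x$ in $\brho^\alpha$. By Lemma~\ref{lem:potential}(ii),
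\[
Q(\brho^\alpha)\le\sum_{j,x}\ \sum_{k=1}^{n_{jx}}\frac{f_{jx}(k)}k .
\]
For $k\le n_{jx}$, monotonicity gives $f_{jx}(k)\le U(\brho^\alpha)$. Since $\brho^\alpha$ is a pure equilibrium, $(1-\alpha)U(\brho^\alpha)\le V$. Therefore
\[
Q(\brho^\alpha)\le\sum_{j,x}\ \sum_{k=1}^{N_j}\frac{f_{jx}(k)}k\,\mathbf 1\bigl\{(1-\alpha)f_{jx}(k)\le V\bigr\}.
\]
The term indexed by $(j,x,k)$ has integral at most $V/k$ over $\alpha\in[0,1]$. Substituting into \eqref{eq:envelope} proves \eqref{eq:price}.

\paragraph{Part (a), tightness} Give group $j$ the menu $\{0,1,\dots,L_j\}$. Number the pairs $(j,x)$ with $x\ge1$ by distinct integers $b=1,2,\dots$, increasing in $x$ within each group. Take $c=1$ and $D>N$. Let $U$ be additive across users. The step of the $k$th member of group $j$ from level $x-1$ to level $x$ adds $D^b$ to the utility and $D^b-1/k$ to that user's cost. Both assumptions hold. Each step adds $1/k$ to $U-C$, so $W=\sum_jL_jH_{N_j}$.

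Fix $\alpha<1$. By additivity, $\phi_i$ is user $i$'s own contribution. Step $(b,k)$ therefore changes the user's payoff by $1/k-(1-\alpha)D^b$, which decreases along the user's steps. So a best response includes only steps with $(1-\alpha)kD^b\le1$.

If there is no such step, the profit is zero. Otherwise, let $(b,k)$ be the one with the largest $kD^b$. Since $D>N$, every such step $(b',k')$ has either $b'<b$, or $b'=b$ and $k'\le k$. In any mixed equilibrium the profit is thus at most
\[
\frac1{kD^b}\Bigl(kD^b+N\sum_{b'<b}D^{b'}\Bigr)\le1+\frac N{D-1}.
\]
Letting $D\to\infty$ proves tightness.

\paragraph{Part (b), upper bound} The potential can be much larger than the utility, so we compare its maxima at two payment rates and let the excess cancel. For $t>1$, let $\Phi(t)=\max_{\cE}(Q-tC)$, with maximizer $\btau^t$. This profile is a pure equilibrium for $\alpha=1/t$. By the definition of $V$ and by \eqref{eq:IR},
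\[
U(\btau^t)\le\frac{tV}{t-1},\qquad C(\btau^t)\le\frac V{t-1}.
\]
The envelope fact gives
\begin{equation}\label{eq:drop}
\Phi(1+\varepsilon)-\Phi(2)=\int_{1+\varepsilon}^2C(\btau^t)\,dt\le V\ln(1/\varepsilon).
\end{equation}

Let $\btau$ be the maximizer at $t=2$, so that $U(\btau)\le2V$. For any $\bsig\in\cE$, Lemma~\ref{lem:potential}(i) gives
\[
Q(\btau\vee\bsig)\ge Q(\btau)+U(\btau\vee\bsig)-U(\btau)\ge Q(\btau)+U(\bsig)-2V .
\]
Also $C(\btau\vee\bsig)\le C(\btau)+C(\bsig)$. Evaluating $Q-(1+\varepsilon)C$ at $\btau\vee\bsig$ and using $1+\varepsilon\le2$, we obtain
\[
\Phi(1+\varepsilon)\ge\Phi(2)+U(\bsig)-(1+\varepsilon)C(\bsig)-2V .
\]
Combining this with \eqref{eq:drop} yields
\begin{equation}\label{eq:anysigma}
U(\bsig)-(1+\varepsilon)C(\bsig)\le\bigl(2+\ln(1/\varepsilon)\bigr)V .
\end{equation}
Maximizing over $\bsig$ proves \eqref{eq:inflate}.

Now let $\bsig$ attain $W(c)>0$. The left side of \eqref{eq:anysigma} is positive for small $\varepsilon$, so $V>0$. Choose $\varepsilon=V/U(\bsig)=m/R\le1$. Since $C(\bsig)\le U(\bsig)$, we have $\varepsilon C(\bsig)\le V$. Then \eqref{eq:anysigma} gives $R-1\le2+\ln(R/m)$, which is \eqref{eq:margin}.

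\paragraph{Part (b), tightness} Take menus $\{0,1\}$, $U(\brho)=\sum_i\rho_i$, $c=1$ and $s_k(1)=1-\frac2{3k}$. Full sharing gives $W=\frac23H_N$, so $m=2H_N/(3N)$. If $k$ is the largest index of a user who shares with positive probability, then $1-\alpha\le\frac2{3k}$ and $U\le k$. Hence $\Vm\le\frac23$. Theorem~\ref{thm:exact}(b) gives $\Vp=\frac23$. So $R=H_N$, and
\[
R-\ln R-\ln(1/m)=H_N-\ln N-\ln\tfrac32>0,
\]
because $H_N-\ln N>\frac12>\ln\frac32$.

\paragraph{Part (c)} Here $\Ulo=0$. By part (b), the three values $\Vp(c)$, $\Vm(c)$ and $W(c)$ are positive for the same $c$. The subadditivity of $U$ shown in the proof of Lemma~\ref{lem:potential} gives
\[
U(\brho)-C(\brho)\le\sum_i\bigl(U(\rho_i\mathbf e_i)-c\,s_i(\rho_i)\bigr).
\]
Profiles with a single sharer are available, so $W(c)>0$ exactly when $U(x\mathbf e_i)>c\,s_i(x)$ for some $i$ and $x$. Now apply \eqref{eq:char}. \qed

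\subsection{Proof of Proposition~\ref{prop:complexity}}\label{app:complexity}

\paragraph{Algorithm} We adapt the standard enumeration for anonymous games \citep[see][]{brandt}. Let $L=\sum_jL_j$. The \emph{histogram} of a profile records how many members of each group use each level. There are at most $(N+1)^L$ histograms on $\cE^0$, and both $U$ and $Q$ depend only on the histogram. Summing the identity of Lemma~\ref{lem:potential} over $S=\{i:\rho_i\ne0\}$ gives
\[
|S|\,Q(\brho)=U(\brho)+\sum_{i\in S}Q(0,\brho_{-i}).
\]
This computes $Q$ on all histograms in order of increasing $|S|$.

Fix a histogram of a profile in $\cE$, a user $i$, and a level $x$ that the group of $i$ uses in this histogram. The condition that $i$, placed at $x$, has no profitable deviation consists of at most $L$ linear inequalities in $\alpha$. It defines a closed, possibly empty, interval $I_{ix}\subseteq[0,1]$. The histogram occurs in an equilibrium at $\alpha$ exactly when the users can be matched to its slots so that $\alpha\in I_{ix}$ for every matched pair. The least such $\alpha$, if one exists, is a left endpoint of one of these intervals. Test each endpoint for each histogram by bipartite matching, and return the most profitable solution.

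\paragraph{Hardness} Let $G$ be a graph on $N\ge2$ vertices with independence number $\iota(G)$. Use menus $\{0,1\}$ and identify a profile with its set $S$ of sharers. Let $e(S)$ count the edges inside $S$, and set
\[
U(S)=|S|-e(S)/N,\qquad s_i(1)=1,\qquad c=1-1/N .
\]
Adding $i$ to $S$ raises $U$ by $1-\deg_S(i)/N$. This lies in $(0,1]$ and is nonincreasing in $S$, so both assumptions hold. Deleting one endpoint of each edge inside $S$ shows that $|S|-e(S)\le\iota(G)$. Hence $W(c)=\iota(G)/N$.

At $\alpha=c$, a maximum independent set is an equilibrium. Its members have $\phi_i=1$ and payoff zero, and an outsider who joined would have $\phi_i\le1$. Its profit is $\iota(G)/N$, so $\Vp(c)=\Vm(c)=\iota(G)/N$. For every $\eta>0$, approximating $\iota(G)$ within $N^{1-\eta}$ is NP-hard \citep{zuck}. \qed

\end{document}
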